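# A Short Proof of the Guarantees of Data-Driven Min–Max MPC for Nonlinear Systems via One Quadratic Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven min–max model predictive control (MPC) computes a feedback gain that works for every model compatible with noisy data. Wei, Liu, Xie, Allgöwer, Sun and Wang recently extended it to nonlinear systems with bounded disturbances and a known function dictionary that satisfies a quadratic constraint. We give a short, self-contained proof of their cost bounds and closed-loop guarantees. Evaluating their matrix inequality on one explicit vector yields a dissipation inequality for both the undisturbed and the disturbed case. A scaling argument then compares successive minimizers. Recursive feasibility, constraint satisfaction, and exponential or robust stability follow. The hypotheses are those of the original theorems and algorithms: the variables obey their defining relations, the program is initially feasible, its minimizers exist, and, under online disturbances, the initial cost is at least a given threshold.

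*Key words:* Data-driven control, model predictive control, nonlinear systems, dissipation inequalities.

## 1 Introduction

Noisy data determine a set of models rather than a single model, and a controller designed from such data must work for the whole set. Min–max MPC is well suited to this task. In the approach of Kothare et al. (1996), a semidefinite program (SDP) minimizes a quadratic bound on the worst-case cost at each time step.

Data-driven versions were developed by Nguyen et al. (2023) for exact data and by Xie et al. (2024, 2026a) for linear systems with noisy data. The latter works use the uncertainty description of Bisoffi et al. (2021). Wei et al. (2026) extended the scheme to dictionaries of nonlinear functions that satisfy a quadratic constraint, as in Luppi et al. (2022). Their Theorems 1 and 3 bound the worst-case cost. Their Theorems 2 and 4, the main results, give closed-loop guarantees without and with online disturbances.

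Most of the work in these proofs lies in connecting the data-based matrix inequality to a Lyapunov inequality. The former acts on the transposed system matrices, whereas the latter concerns the system itself. Wei et al. (2026), like Xie et al. (2026a), connect the two through congruences and repeated Schur complements. A second such derivation, using the Woodbury identity, handles disturbances. In a related setting, Xie et al. (2026b) evaluate a Lyapunov-type inequality directly on the system signals, but need the dualization lemma to relate it to the data and to the synthesis program.

In this paper, we leave the data-based inequality as it is and evaluate it on a vector built from the current state and its successor. Evaluating a quadratic form on signals is a standard technique, and discarding the multiplier terms is the elementary direction of the S-procedure (Boyd et al., 1994). The simplification comes from the choice of vector. The outline of the closed-loop analysis is due to Kothare et al. (1996) and Xie et al. (2024). The threshold, the switching rule and the form of the contraction under disturbances are due to Xie et al. (2026a). The contributions are as follows.

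- **c1)** One identity (Lemma 1) replaces both chains of matrix transformations. It also gives the lower and, under disturbances, the upper bound on the Lyapunov matrix.
- **c2)** Together with a scaling argument (Lemma 2), the identity proves Theorems 1–4 of Wei et al. (2026) under their hypotheses, with explicit convergence rates. No step is delegated to the linear theory.

Section 2 fixes the setting. Sections 3 and 4 treat operation without and with online disturbances, keeping the original theorem numbers. Section 5 shows that the defining relations among the variables cannot be dropped, and Section 6 concludes.

*Notation:* We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. The operator $\operatorname{col}$ stacks its arguments, $\operatorname{diag}$ forms a block-diagonal matrix, and $*$ marks a block determined by symmetry. The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orders.

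## 2 System Representation

Consider the system

$$
x_{k+1}=g(x_k)+B_su_k+d_k, \tag{1}
$$

with state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^{n_u}$ and disturbance $d_k$. The map $g$ and the matrix $B_s$ are unknown. We adopt the three assumptions of Wei et al. (2026).

**Assumption 1 (Dictionary).** We have $g(x)=A_sZ(x)$, where $A_s$ is unknown and $Z(x)=\operatorname{col}(x,Q(x))\in\mathbb R^{n_z}$ is known.

**Assumption 2 (Quadratic constraint).** There are known matrices $W\succeq0$, $G\succeq0$ and $S$ such that the form

$$
\varphi(z)=x^\top Wx-2x^\top Sq-q^\top Gq,\qquad z=\operatorname{col}(x,q),
$$

satisfies $\varphi(Z(x))\ge0$ for every state $x$.

**Assumption 3 (Disturbance bound).** All disturbances, offline and online, have norm at most a known $\varpi\ge0$.

An offline experiment provides states $\bar x_0,\dots,\bar x_N$ and inputs $\bar u_0,\dots,\bar u_{N-1}$. Put

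$$
c_i=\operatorname{col}\big(\bar x_{i+1},-Z(\bar x_i),-\bar u_i\big),\qquad
\bar{\mathcal Q}_i=\operatorname{diag}(\varpi^2I_{n_x},0)-c_ic_i^\top .
$$

The models compatible with the data form the set

$$
\mathcal S=\big\{(A,B):\ [I\ \ A\ \ B]\,\bar{\mathcal Q}_i\,[I\ \ A\ \ B]^\top\succeq0,\ \ 0\le i<N\big\}. \tag{2}
$$

For the true system, the matrix in (2) equals $\varpi^2I-\bar d_i\bar d_i^\top\succeq0$, where $\bar d_i$ is the offline disturbance. Hence $(A_s,B_s)\in\mathcal S$.

Fix $E,R,S_x\succ0$, and let $e$ be the smallest eigenvalue of $E$. The stage cost is $l(x,u)=\|x\|_E^2+\|u\|_R^2$. At time $k$, the min–max problem over feedback laws is

$$
\begin{aligned}
\min_{\tilde u}\ \max_{(A,B)\in\mathcal S}\quad&\sum_{t=0}^\infty l(\tilde x(t),\tilde u(t))\\
\text{s.t.}\quad&\tilde x(t+1)=AZ(\tilde x(t))+B\tilde u(t),\qquad \tilde x(0)=x_k,\\
&\|\tilde x(t)\|_{S_x}^2\le1\quad\text{for all }t\ge0,\ (A,B)\in\mathcal S .
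\end{aligned} \tag{3}
$$

Both schemes below bound its cost using laws of the form $u=KZ(x)$.

## 3 Data-driven Min–max MPC

The two programs of Wei et al. (2026) differ in one term, so we write them together using a parameter $\varepsilon\ge0$. The noise-free program has $\varepsilon=0$. The robust program of Section 4 has $\varepsilon=1/\alpha$.

### 3.1 The Cost Bound in the Noise-free Case

The decision variable is a tuple $\theta=(\gamma,H,L,\lambda,\tau)$ with $\gamma>0$, $H\succ0$, $L\in\mathbb R^{n_u\times n_z}$, $\lambda\in[0,\infty)^N$ and $\tau\ge0$. As in the original theorems, it determines

$$
P=\gamma H^{-1},\quad O=\operatorname{diag}(H,\gamma I),\quad K=LO^{-1},\quad Y=\tau H,\quad \mu=\tau\gamma . \tag{4}
$$

We write $V(x)=\|x\|_P^2$. Any index or accent on $\theta$ carries over to these quantities.

Choose factors with $M_E^\top M_E=E$, $M_R^\top M_R=R$ and $M_W^\top M_W=W$, and set

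$$
\Pi(\lambda)=\sum_{i=0}^{N-1}\lambda_i\bar{\mathcal Q}_i,\qquad
\Phi=\begin{bmatrix}M_RL\\ [\,M_EH\ \ 0\,]\end{bmatrix},\qquad
\Psi=[\,M_WY\ \ 0\,].
$$

The program at a state $x$ is

$$
\min_\theta\ \gamma\qquad\text{s.t.}\qquad
\begin{bmatrix}1&x^\top\\x&H\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}H&H\\H&S_x^{-1}\end{bmatrix}\succeq0,\qquad
\mathcal M\preceq0, \tag{5}
$$

where

$$
\mathcal M=\begin{bmatrix}
\operatorname{diag}(\varepsilon\gamma I-H,\,0)+\Pi(\lambda)&\operatorname{col}(0,O,L)&0&0\\[2pt]
*&-\begin{bmatrix}H&YS\\S^\top Y&\mu G\end{bmatrix}&\Phi^\top&\Psi^\top\\[2pt]
*&*&-\gamma I&0\\
*&*&*&-\mu I
\end{bmatrix}.
$$

Call $\theta$ *admissible* if it satisfies the last two constraints in (5), which do not involve $x$. By the Schur complement, the first two constraints say that $V(x)\le\gamma$ and $H\preceq S_x^{-1}$. Thus, for admissible $\theta$,

$$
\theta\text{ is feasible at }x\iff V(x)\le\gamma
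\quad\Longrightarrow\quad \|x\|_{S_x}^2\le x^\top H^{-1}x\le1 . \tag{6}
$$

The next lemma contains the only computation with $\mathcal M$ that the four theorems need.

**Lemma 1 (Dissipation).** *Under Assumptions 1–3, let $\varepsilon\ge0$, let $\theta$ be admissible, and let $(A,B)\in\mathcal S$. Take any $z=\operatorname{col}(x,q)$ with $\varphi(z)\ge0$ and any $d\in\mathbb R^{n_x}$. Put $u=Kz$, $x^+=Az+Bu+d$ and $p=Px^+$. Then*

$$
V(x^+)-V(x)+l(x,u)\le 2p^\top d-\varepsilon\|p\|^2 . \tag{7}
$$

*In particular, $P\succeq E$.*

**Proof.** Let $w=\operatorname{col}(w_1,w_2,w_3,w_4)$, where

$$
w_1=[I\ \ A\ \ B]^\top p,\quad w_2=\operatorname{col}(Px,q),\quad w_3=\operatorname{col}(M_Ru,M_Ex),\quad w_4=M_Wx .
$$

By (4), $HP=\gamma I$ and $YP=\mu I$. Therefore

$$
Ow_2=\gamma z,\qquad Lw_2=\gamma u,\qquad \Phi w_2=\gamma w_3,\qquad \Psi w_2=\mu w_4 .
$$

The nonzero blocks of $\mathcal M$ contribute to $w^\top\mathcal Mw$ as follows:

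$$
\begin{aligned}
(1,1):&\quad \varepsilon\gamma\|p\|^2-\gamma V(x^+)+w_1^\top\Pi(\lambda)w_1,\\
(1,2),(2,1):&\quad 2\gamma\,p^\top(Az+Bu)=2\gamma V(x^+)-2\gamma\,p^\top d,\\
(2,2):&\quad -\gamma V(x)-2\mu\,x^\top Sq-\mu\,q^\top Gq,\\
(2,3),(3,2),(3,3):&\quad (2\gamma-\gamma)\|w_3\|^2=\gamma\,l(x,u),\\
(2,4),(4,2),(4,4):&\quad (2\mu-\mu)\|w_4\|^2=\mu\,x^\top Wx .
\end{aligned}
$$

Adding them gives the identity

$$
w^\top\mathcal Mw=\gamma\Big(V(x^+)-V(x)+l(x,u)-2p^\top d+\varepsilon\|p\|^2\Big)+\mu\,\varphi(z)+w_1^\top\Pi(\lambda)w_1 . \tag{8}
$$

The left side is nonpositive. On the right, $\mu\varphi(z)\ge0$ by hypothesis, and $w_1^\top\Pi(\lambda)w_1\ge0$ by (2). This proves (7).

Finally, take the true system, $q=0$ and $d=0$. This is allowed because $W\succeq0$. Then (7) gives $V(x)\ge\|x\|_E^2$ for every $x$. ∎

**Theorem 1 (Cost bound).** *Under Assumptions 1–3, let $\varepsilon\ge0$ and let $\theta$ be feasible for (5) at $x_k$. For every $(A,B)\in\mathcal S$, the prediction under $\tilde u=KZ(\tilde x)$ has the following properties:*

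- *i) $V(\tilde x(t+1))-V(\tilde x(t))\le-l(\tilde x(t),\tilde u(t))$ for all $t\ge0$;*
- *ii) it satisfies the state constraint, and its cost is at most $V(x_k)\le\gamma$.*

*Hence $\gamma$ bounds the optimal cost of (3).*

**Proof.** Part i) is (7) with $z=Z(\tilde x(t))$ and $d=0$. Summing it gives, for every $T\ge0$,

$$
V(\tilde x(T))+\sum_{t<T}l(\tilde x(t),\tilde u(t))\le V(x_k)\le\gamma .
$$

This bounds the cost, and (6) gives the state constraint. ∎

**Remark 1.** The derivation of Wei et al. (2026) inverts intermediate matrices, namely their $\xi_k$ and, in the robust case, $P_k-\alpha I$. Since $\mathcal M\preceq0$ is not strict, singular cases need a separate argument there. Identity (8) covers them automatically. Their closed-loop proofs also treat $\varphi$ as a positive semidefinite form, which would force $G=0$. Here the sign of $\varphi$ matters only at the vector $z$ in question.

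### 3.2 Closed-loop guarantees

Multiplying $(\gamma,H,L,\lambda)$ by $s\in(0,1]$, with $\tau$ fixed, multiplies $\mathcal M$ by $s$ and preserves $H\preceq S_x^{-1}$. This scaling therefore preserves admissibility, and it leaves $P$ and $K$ unchanged.

**Lemma 2 (Comparison).** *Let $\theta^*$ minimize (5) at $x\ne0$, and let $\theta$ be admissible with $\gamma\ge\gamma^*$. Then*

$$
V^*(x)\le\gamma^*\le V(x).
$$

*In particular, this holds for every $\theta$ that is feasible at $x$.*

**Proof.** The first inequality is (6). The second is immediate if $V(x)\ge\gamma$. Otherwise, scale $\theta$ by $s=V(x)/\gamma$. The result is feasible at $x$ and has cost $V(x)$. ∎

The algorithms of Wei et al. (2026) presuppose that the feasible programs they solve have minimizers. We keep this convention at nonzero states. At $x=0$, scaling shows that the infimum is zero, and any admissible tuple may be used. We denote the tuple in use at time $k$ by $\theta_k$ and put $v_k=V_k(x_k)$.

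> **Algorithm 1** ($\varepsilon=0$). At each time $k$, solve (5) at $x_k$ to obtain $\theta_k$, and apply $u_k=K_kZ(x_k)$.

**Theorem 2 (Guarantees without online disturbances).** *Let Assumptions 1–3 hold, with $d_k=0$ online. Suppose that (5) with $\varepsilon=0$ has a feasible point $\hat\theta$ at $x_0$, and let $\beta$ be the largest eigenvalue of $\hat P$. Then, under Algorithm 1 and for all $k\ge0$,*

- *i) program (5) is feasible at $x_k$;*
- *ii) $\|x_k\|_{S_x}^2\le1$;*
- *iii) $\|x_k\|^2\le(\beta/e)\,(1-e/\beta)^k\,\|x_0\|^2$.*

*The same $\hat\theta$ serves for all initial states in $\{x:\hat V(x)\le\hat\gamma\}$, so the origin is exponentially stable.*

**Proof.** *(i) Recursive feasibility.* If $\theta_k$ is feasible at $x_k$, then (7) for the true system gives

$$
V_k(x_{k+1})\le v_k-e\|x_k\|^2\le\gamma_k . \tag{9}
$$

By (6), $\theta_k$ is feasible at $x_{k+1}$.

*(ii) Constraint satisfaction.* This follows from (i) and (6).

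*(iii) Exponential stability.* By (9), the state stays at the origin once it arrives there. Before that time, (i) and optimality give $\gamma_k\le\dots\le\gamma_0\le\hat\gamma$. Lemma 2, applied with $\hat\theta$ at $x_k$ and with $\theta_k$ at $x_{k+1}$, yields

$$
v_k\le\beta\|x_k\|^2,\qquad v_{k+1}\le V_k(x_{k+1}).
$$

Both inequalities are trivial at a zero state. With (9), they give $v_{k+1}\le(1-e/\beta)v_k$. Lemma 1 gives $\beta\ge e$ and $v_k\ge e\|x_k\|^2$, and iii) follows. ∎

## 4 Data-driven Robust Min–max MPC

We now allow online disturbances. Fix $\alpha>e$ and set

$$
\varepsilon=\frac1\alpha,\qquad \rho=1-\frac e\alpha\in(0,1),\qquad r=\frac{\alpha^2\varpi^2}{e}.
$$

Note that $(1-\rho)r=\alpha\varpi^2$.

### 4.1 The Cost Bound in the Noisy Case

**Theorem 3 (Cost bound and contraction).** *Under Assumptions 1–3, the conclusions of Theorem 1 hold for (5) with $\varepsilon=1/\alpha$. Moreover, let $\theta$ be admissible, $(A,B)\in\mathcal S$ and $\|d\|\le\varpi$. Then $P\preceq\alpha I$, and $x^+=(A+BK)Z(x)+d$ satisfies*

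$$
V(x^+)\le\rho V(x)+(1-\rho)r . \tag{10}
$$

**Proof.** Theorem 1 was proved for every $\varepsilon\ge0$. Completing the square in (7) gives

$$
V(x^+)\le V(x)-e\|x\|^2+\alpha\|d\|^2-\tfrac1\alpha\|p-\alpha d\|^2 . \tag{11}
$$

Taking $z=0$ and arbitrary $d$ gives $V(d)\le\alpha\|d\|^2$, that is, $P\preceq\alpha I$. Hence $V(x)-e\|x\|^2\le\rho V(x)$. Now (11) with $z=Z(x)$ yields (10). ∎

### 4.2 Closed-loop guarantees

The robust scheme stops optimizing once the optimal value is at most $r$.

> **Algorithm 2** ($\varepsilon=1/\alpha$). Apply $u_k=K_kZ(x_k)$, with $\theta_k$ chosen as follows.
>
> 1. Solve (5) at $x_0$ to obtain $\theta_0$.
> 2. For $k\ge1$, as long as the optimal value at $x_k$ exceeds $r$, let $\theta_k$ be a minimizer.
> 3. At the first time $\kappa\ge1$ at which the optimal value is at most $r$, set $\theta_k=\theta_{\kappa-1}$ for all $k\ge\kappa$.

**Theorem 4 (Guarantees with online disturbances).** *Let Assumptions 1–3 hold and let $\alpha>e$. Suppose that (5) with $\varepsilon=1/\alpha$ is feasible at $x_0$ and that $\gamma_0\ge r$. Define*

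$$
\Pi_{ROA}=\{x:V_0(x)\le\gamma_0\},\qquad \Pi_{RPI}(k)=\{x:V_k(x)\le r\}.
$$

*Then, under Algorithm 2 and for every disturbance sequence satisfying Assumption 3,*

- *i) program (5) is feasible at every point of $\Pi_{ROA}$ and at every $x_k$;*
- *ii) $\|x_k\|_{S_x}^2\le1$ for all $k$;*
- *iii) the closed loop is robustly stabilized to $\Pi_{RPI}$, in the following sense. Each $\Pi_{RPI}(k)$ is robustly positively invariant under $u=K_kZ(x)$. If $x_k\in\Pi_{RPI}(k)$, then $x_{k+1}\in\Pi_{RPI}(k+1)$. For all $k$,*

$$
v_{k+1}-r\le\rho\,(v_k-r),\qquad
\operatorname{dist}\big(x_k,\Pi_{RPI}(k)\big)^2\le\frac{\gamma_0-r}{e}\,\rho^k . \tag{12}
$$

**Proof.** *(i) Recursive feasibility.* By (6), $\theta_0$ is feasible throughout $\Pi_{ROA}$. We show by induction that $\theta_k$ is feasible at $x_k$ and that $\gamma_k\ge r$. Both hold at $k=0$. If they hold at $k$, then (10) gives

$$
V_k(x_{k+1})\le\rho v_k+(1-\rho)r\le\gamma_k , \tag{13}
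$$

so $\theta_k$ is feasible at $x_{k+1}$. The algorithm either keeps $\theta_k$ or selects a minimizer with cost above $r$. In both cases, the two properties hold at $k+1$.

*(ii) Constraint satisfaction.* This follows from (i) and (6).

*(iii) Robust stability.* Invariance of $\Pi_{RPI}(k)$ under $u=K_kZ(x)$ is immediate from (10).

Next, $v_{k+1}\le V_k(x_{k+1})$. This is an equality if $\theta_k$ is kept or $x_{k+1}=0$, and it follows from Lemma 2 otherwise. With (13), it gives the first inequality in (12). In particular, $v_k\le r$ implies $v_{k+1}\le r$, and $v_k-r\le\rho^k(\gamma_0-r)$ for all $k$.

The distance in (12) is zero if $v_k\le r$. Otherwise $y=\sqrt{r/v_k}\,x_k$ lies in $\Pi_{RPI}(k)$, and

$$
e\|x_k-y\|^2\le V_k(x_k-y)=(\sqrt{v_k}-\sqrt r)^2\le v_k-r .
$$

This proves the second inequality in (12). ∎

The proof of the four theorems is complete. Two supplements follow, neither of which was used above.

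**Remark 2.** As in Wei et al. (2026), the target set is defined by the current Lyapunov matrix. It is in fact eventually constant. If $\varpi=0$, it is always $\{0\}$. If $\varpi>0$, Algorithm 2 switches in finite time, as we now show.

Suppose that it never switches. Lemma 2 with $\theta=\theta^*$ gives $v_k=\gamma_k>r$ for $k\ge1$. Since $P_k\preceq\alpha I$, the numbers $a_k=e\|x_k\|^2-\alpha\varpi^2$ are then positive. Put $p_k=P_kx_{k+1}$. By (11),

$$
r<v_{k+1}\le V_k(x_{k+1})\le v_k-a_k-\tfrac1\alpha\|p_k-\alpha d_k\|^2 .
$$

Both subtracted terms are thus summable and tend to zero. Hence $\|x_k\|\to\varpi\sqrt{\alpha/e}$ and $\limsup\|p_k\|\le\alpha\varpi$. Since $V_k(x_{k+1})=p_k^\top x_{k+1}$, we obtain the contradiction

$$
r\le\alpha\varpi^2\sqrt{\alpha/e}=r\sqrt{e/\alpha}<r .
$$

**Remark 3.** For fixed $\tau$, program (5) is an SDP. The proofs apply whether $\tau$ is fixed or optimized, because the scaling leaves it unchanged. Optimization over $\tau>0$ also becomes an SDP after a standard change of multiplier. Multiply the rows and columns of $\mathcal M$ that correspond to $q$ and $w_4$ by $1/\tau$. Put $\nu=\gamma/\tau$ and $L'=L\operatorname{diag}(I,I/\tau)$. The result is $\mathcal M$ with $(O,L,Y,\mu)$ replaced by $(\operatorname{diag}(H,\nu I),L',H,\nu)$, which is linear in $(\gamma,H,L',\lambda,\nu)$.

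## 5 An Example on the Multiplier Relations

The theorems of Wei et al. (2026) define $Y=\tau H$ and $\mu=\tau\gamma$, as in (4). Their displayed programs list $Y$ and $\mu$ among the minimization variables. The following example shows that the guarantees fail if these two are treated as free.

Consider the scalar system $x_{k+1}=2\sin x_k$, with $Z(x)=\operatorname{col}(x,\sin x)$, $A_s=[0\ \ 2]$ and $B_s=0$. Let $W=G=E=R=S_x=1$ with unit factors, $S=0$ and $\varpi=0$. Assumptions 1–3 hold.

Collect three samples from $\bar x_0=\pi/2$ with inputs $0,0,1$. The vectors $\operatorname{col}(Z(\bar x_i),\bar u_i)$ are linearly independent, since $(\pi/2)\sin2\ne2$. For $\lambda=(t,t,t)$ we therefore have $\Pi(\lambda)=-tD$, where $D\succeq0$ has its kernel spanned by $\operatorname{col}(1,0,2,0)$.

Choose $\gamma=2$, $H=1$, $L=0$, $Y=0$ and $\mu=17$, which violates (4). On the kernel of $\operatorname{diag}(D,0)$, write $w=\operatorname{col}(p,0,2p,0,a,b,f_1,f_2,f_3)$. Then

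$$
w^\top\mathcal Mw=-\big[(1-2\varepsilon)p^2-8pb+17b^2\big]-\big[a^2-2af_2+2f_2^2\big]-2f_1^2-17f_3^2 .
$$

This form is negative definite for $0\le\varepsilon<1/34$.

Finsler's lemma (see Boyd et al., 1994) states that if a symmetric matrix $F$ is negative definite on the kernel of $D'\succeq0$, then $F-tD'\prec0$ for all large $t$. Hence $\mathcal M\prec0$ for large $t$, and all three constraints in (5) hold at $x_0=1$. Yet $x_1=2\sin1>1$ for every input, so the state constraint is violated. An implementation must therefore enforce (4), for example as in Remark 3.

## 6 Conclusions

Under their original hypotheses, the cost bounds and closed-loop guarantees of Wei et al. (2026) follow from identity (8) and the scaling of admissible tuples. Online disturbances require only one further completion of a square. The same argument shows that, for a positive disturbance bound, the robust scheme switches to its final gain in finite time.
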